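# The Minimax Value of Wasserstein Disparity Graphs for Multi-Source Unsupervised Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph routing for multi-source domain adaptation measures the Wasserstein distance between every pair of domains and fine-tunes along short edges. We ask what the source–source distances are worth to the best possible learner, under covariate shift and for the Wasserstein-2 distance. For risks that are merely Lipschitz they are worth nothing: for every distance matrix, the minimax rate depends only on the row of the target. For smooth risks they can improve the rate by an unbounded factor, because *long* edges force the biases of different sources to cancel. Given lower bounds on the source–source distances, we show that the minimax excess risk is, up to universal constants, the value of an explicit semidefinite program. For a thresholded graph, the rate has a closed form in Schrijver's theta number. For a weighted graph whose triangles are uniformly acute at the sources, knowing that source edges are short improves the rate by at most a constant factor.

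## 1 Introduction

A learner with several labeled source domains and an unlabeled target has to decide how much to trust each source. Ma et al. (2024) base this decision on a *disparity graph*, whose vertices are the domains and whose edges carry Wasserstein distances. They prune the edges above a threshold and fine-tune along a path of short edges toward the target.

With $K$ sources, all but $K$ of the $K(K+1)/2$ distances join two sources. It is not clear that these distances say anything about the target. In the bound of Ma et al., they enter only as a cost, added to the distance from the last source to the target. The known bounds for weighted training do not use them. We therefore ask: *what target risk does a disparity graph allow any learner to guarantee, and which edges provide the guarantee?*

Our contribution has three parts. First, we give a generalization bound that decreases as the sources move apart. If $K$ sources lie at distance $r$ from the target and $\sqrt2\,r$ from each other, its bias term has order $r/\sqrt K+r^2$, where earlier Wasserstein bounds have order $r$. Second, we prove that smoothness is essential: without it, no matrix of source–source distances improves the minimax rate. Third, we determine the minimax rate for smooth risks on three families of graphs. For a pruned graph $G$ with threshold $\sqrt2\,r$ and enough samples, the rate is
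$$\frac{r}{\sqrt{\vartheta'(G)}}+r^2,$$
where $\vartheta'$ is Schrijver's variant of the Lovász number. Adding edges can only decrease $\vartheta'$, so a better connected graph gives a weaker guarantee.

## 2 Related Work

**Gradual adaptation and routing.** Kumar et al. (2020) and Wang et al. (2022) bound the error of self-training along a sequence of nearby domains. Ma et al. (2024) adapt this analysis to labeled sources and select the sequence by graph routing. Campagne et al. (2026) propagate models along spanning trees of tasks. All of these works seek short edges.

**Weighting multiple sources.** Crammer et al. (2008) select sources by their distance to the target. Redko et al. (2017) and Turrisi et al. (2022) bound the target risk through source–target Wasserstein distances, or through the distance from a source mixture to the target. Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026) obtain minimax rates when each source has a prescribed relation to the target. Our model also constrains the relations among sources.

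**Wasserstein geometry.** Werenski et al. (2022) and Gunsilius et al. (2022) choose weights that make the average transport field from a target small. They use the transport maps, whereas we ask what the distances alone imply. The quadratic form in Theorem 5.2 is the one in the curvature inequality of Lang and Schroeder (1997) and Sturm (1999).

**Tools.** The reduction of a minimax problem to a linear procedure follows Donoho (1994). Lifting functions of measures to $L^2$ is due to Lions (see Cardaliaguet, 2013). Our use of tensor powers follows Gozlan (2009) and Zolotov (2017). Interpolation conditions for smooth functions, and their semidefinite form, appear in Le Gruyer (2009) and Taylor et al. (2017). We add Lipschitz and range constraints using the regularization of Bernard (2010). Lemma B.1 uses homology covers, as in Arzhantseva et al. (2012). Almost isometric realizability of metrics with no obtuse triangle at any vertex is known from Andoni et al. (2018).

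## 3 Problem Setup

Let $V=\{0,1,\dots,K\}$ with $K\ge2$, where $0$ is the target. Domain $i$ has a feature distribution $D_i$ on $\mathbb R^d$ with finite second moment. The dimension $d$ is unrestricted. We write $W_{ij}=W_2(D_i,D_j)$. The conditional law of the label $y\in\{-1,1\}$ given $x$ is unknown and is the same in all domains. Source $i$ provides $n_i\ge1$ independent labeled samples.

The class $\mathcal H$ has at most $2^k$ hypotheses $h:\mathbb R^d\to[-1,1]$, for an integer $k\ge1$. The loss $\ell$ takes values in $[0,1]$. Put
$$m_h(x)=\mathbb E[\ell(h(x),y)\mid x],\qquad \epsilon_i(h)=\int m_h\,dD_i .$$
Let $\mathcal F$ be the class of $L$-Lipschitz functions $f$ on Euclidean spaces with $|f|\le\frac12$ and $\beta$-Lipschitz gradient, where $L>0$. We assume $m_h-\frac12\in\mathcal F$ for every $h\in\mathcal H$. The value $\beta=\infty$ means that no differentiability is assumed. For finite $\beta$, evaluating $f$ at $x\pm\nabla f(x)/\beta$ gives
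$$|f(x)|+\frac{\|\nabla f(x)\|^2}{2\beta}\le\frac12, \tag{1}$$
so we assume $L^2\le\beta$ without loss of generality.

A *disparity graph* $\mathcal G$ assigns an interval $I_{ij}$ to each pair of vertices. A tuple $(D_i)$ *realizes* $\mathcal G$ if $W_{ij}\in I_{ij}$ for all pairs. We consider only graphs that have a realization. This definition covers exact, approximate and thresholded distances.

**Problem Statement.** A learner receives $\mathcal G$, $\mathcal H$, $\ell$ and the labeled samples, and outputs any predictor $\hat h$ with values in $[-1,1]$. We also allow it to know $D_0,\dots,D_K$, which covers any amount of unlabeled data. We want to determine
$$\mathcal R(\mathcal G)=\inf_{\text{learners}}\ \sup\ \mathbb E\Big[\epsilon_0(\hat h)-\min_{h\in\mathcal H}\epsilon_0(h)\Big],$$
where the supremum is over all problems above that realize $\mathcal G$. Fine-tuning along any route is one such learner.

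## 4 Source Weighting

Given real weights $w\in\mathbb R^K$, possibly negative, let $\hat h_w$ minimize $\sum_i w_i\hat\epsilon_i(h)$ over $\mathcal H$, where $\hat\epsilon_i$ is the empirical risk. Here and below, sums over $i$ run over the sources.

The graph enters through the risk vectors that it permits. Let $\mathcal A(\mathcal G)\subset\mathbb R^V$ be the closure of the set of *profiles* $\big(\int f\,dD_i\big)_{i\in V}$, over all realizations of $\mathcal G$ and all $f\in\mathcal F$. This set is compact and symmetric about the origin. Define
$$B(w)=\max_{a\in\mathcal A(\mathcal G)}\Big(a_0-\sum_iw_ia_i\Big),\qquad 
\Psi(\mathcal G)=\min_{w\in\mathbb R^K}\Bigg\{B(w)+\sqrt{k\sum_i\frac{w_i^2}{n_i}}\Bigg\}.$$

**Lemma 4.1.** *The expected excess target risk of $\hat h_w$ is at most $2B(w)+\sqrt{k\sum_iw_i^2/n_i}$.*

*Proof.* Let $h^*$ minimize $\epsilon_0$, and put $X(h)=\sum_iw_i(\epsilon_i(h)-\hat\epsilon_i(h))$. The definitions of $B$ and $\hat h_w$ give
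$$\epsilon_0(\hat h_w)-\epsilon_0(h^*)\le2B(w)+X(\hat h_w)-X(h^*).$$
By Hoeffding's lemma, each $X(h)$ is centered and sub-Gaussian with variance proxy $\frac14\sum_iw_i^2/n_i$. The maximal inequality for $2^k$ such variables finishes the proof. ∎

## 5 Theoretical Analysis

We first turn the domains into points of a Hilbert space. Target edges keep their lengths, and source edges can only grow.

**Lemma 5.1.** *Let $\beta<\infty$ and $f\in\mathcal F$. There are vectors $v_0=0,v_1,\dots,v_K$ in a Hilbert space, and a function $F$ on that space with the bounds defining $\mathcal F$, such that*
$$\|v_i\|=W_{0i},\qquad\|v_i-v_j\|\ge W_{ij},\qquad F(v_i)=\int f\,dD_i .$$

*Proof.* Draw $Z_0\sim D_0$. Given $Z_0$, draw each $Z_i$ from an optimal plan between $D_0$ and $D_i$. In the space $L^2$ of random vectors, put $v_i=Z_i-Z_0$ and $F(v)=\mathbb Ef(Z_0+v)$. The pair $(Z_i,Z_j)$ is a coupling of $D_i$ and $D_j$, which gives the inequality. The gradient of $F$ at $v$ is $\nabla f(Z_0+v)$, so $F$ inherits the bounds on $f$. ∎

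**Theorem 5.2.** *Let $\beta<\infty$. Suppose $W_{0i}\le r_i$ and $W_{ij}\ge s_{ij}\ge0$ for all sources $i,j$. For every probability vector $w$, the expected excess target risk of $\hat h_w$ is at most*
$$2L\sqrt{\sum_iw_ir_i^2-\frac12\sum_{i,j}w_iw_js_{ij}^2}\;+\;\beta\sum_iw_ir_i^2\;+\;\sqrt{k\sum_i\frac{w_i^2}{n_i}} .$$

*Proof.* Taylor's inequality for $F$ at $0$ gives
$$\Big|F(0)-\sum_iw_iF(v_i)\Big|\le L\Big\|\sum_iw_iv_i\Big\|+\frac\beta2\sum_iw_i\|v_i\|^2. \tag{2}$$
Moreover, $\|\sum_iw_iv_i\|^2=\sum_iw_i\|v_i\|^2-\frac12\sum_{i,j}w_iw_j\|v_i-v_j\|^2$. Now apply Lemmas 5.1 and 4.1. ∎

The **first** term is the first-order bias, and source edges enter it with a negative sign. The **second** term is the second-order bias. The **third** is the sampling error. For $r_i=r$, $s_{ij}=\sqrt2\,r$ ($i\ne j$) and $n_i=n$, uniform weights give
$$\frac{2Lr}{\sqrt K}+\beta r^2+\sqrt{\frac{k}{Kn}}. \tag{3}$$
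For two sources with $r_1=r_2=r$ and $s_{12}=2r$, the first term vanishes.

Theorem 5.2 is not always tight, but some choice of weights always attains the minimax rate. The remaining proofs are in the appendices.

**Theorem 5.3.** *For every disparity graph and every $\beta\le\infty$,*
$$\tfrac19\Psi(\mathcal G)\le\mathcal R(\mathcal G)\le2\Psi(\mathcal G),$$
*and*
$$\Psi(\mathcal G)=\max\Big\{a_0:\ a\in\mathcal A(\mathcal G),\ \sum_in_ia_i^2\le k\Big\}. \tag{4}$$

Our question is thus reduced to the geometry of $\mathcal A(\mathcal G)$. We settle it first under a Lipschitz assumption alone, which is the type of assumption behind the routing bounds.

**Theorem 5.4.** *Let $\beta=\infty$, and let $\mathcal G$ specify every distance $W_{ij}$ exactly. Then*
$$\Psi(\mathcal G)=\max\Big\{t\le\tfrac12:\ \sum_in_i\,(t-LW_{0i})_+^2\le k\Big\}.$$

No source–source distance appears on the right.

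## 6 Graph Evaluation

We now take $\beta<\infty$ and evaluate $\Psi$ on three families of graphs.

**One-Sided Graphs.** Call $\mathcal G$ *one-sided* if $I_{0i}=[s_{0i},r_i]$ for every source and $I_{ij}=[s_{ij},\infty)$ for every pair of sources. Such a graph records that source edges are long, but never that they are short.

Consider the following conditions on numbers $a_i$ and vectors $v_i,g_{ij}$, where $g_i$ abbreviates $g_{ii}$:
$$\begin{gathered}
\|g_{ij}\|\le L,\qquad |a_i|+\frac{\|g_i\|^2}{2\beta}\le\frac12,\\
a_j-a_i\le\langle g_{ij},v_j-v_i\rangle-\frac{\|g_{ij}-g_i\|^2+\|g_{ij}-g_j\|^2}{2\beta}.
\end{gathered} \tag{5}$$

**Theorem 6.1.** *For a one-sided graph, $a\in\mathcal A(\mathcal G)$ if and only if there are vectors satisfying (5) for all $i,j\in V$, together with*
$$v_0=0,\qquad\|v_i\|\le r_i\ \ (i\ne0),\qquad\|v_i-v_j\|\ge s_{ij}\ \ (i\ne j). \tag{6}$$

These constraints are linear in $a$ and in the Gram matrix of $O(K^2)$ vectors. Hence $B(w)$ and, by (4), $\Psi(\mathcal G)$ are values of semidefinite programs of polynomial size. This determines $\mathcal R(\mathcal G)$ within a factor of $18$, for all distances and sample sizes.

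**Pruned Graphs.** Following Ma et al. (2024), join two sources when their distance is below a threshold $\tau>0$. For a simple graph $G$ on the sources, let $\mathcal G(G,\tau,r)$ have $I_{ij}=[0,\tau)$ on edges, $I_{ij}=[\tau,\infty)$ on non-edges, and $I_{0i}=[0,r]$. The learner now knows which pairs are close as well as which are far.

Let $\vartheta'(G)$ be the least $t\ge1$ for which there are vectors $z_i$ with $\|z_i\|^2=t-1$ and $\langle z_i,z_j\rangle\le-1$ for all distinct non-adjacent $i,j$. This is the theta number of Schrijver (1979), also known as the vector chromatic number of the complement of $G$ (Karger et al., 1998).

**Theorem 6.2.** *Suppose $\tau/\sqrt2\le r\le L/\beta$ and $n_i\ge k/(Lr)^2$ for all sources. For every $G$, the graph $\mathcal G=\mathcal G(G,\tau,r)$ is realizable, and*
$$\frac{Lb+\beta r^2}6\le\Psi(\mathcal G)\le2(Lb+\beta r^2),\qquad b=\sqrt{r^2-\frac{\tau^2}2\Big(1-\frac1{\vartheta'(G)}\Big)} .$$
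*In particular, $\mathcal R(\mathcal G)\asymp Lr/\sqrt{\vartheta'(G)}+\beta r^2$ when $\tau=\sqrt2\,r$.*

**Weighted Graphs.** Let $W$ be the distance matrix of some tuple of domains, with largest entry $\Delta>0$. For $\gamma>0$, call $W$ *$\gamma$-acute* if
$$W_{il}^2\le W_{ij}^2+W_{jl}^2-\gamma\Delta^2\qquad\text{for all distinct }i,j,l\in V\text{ with }j\ne0 .$$
Angles at the target are unrestricted. The condition holds with $\gamma=1/4$ whenever all distances are at least $4\Delta/5$. It holds with $\gamma=1$ when $W_{0i}=r$ and all source–source distances equal $\sqrt2\,r$.

Let $W_\delta$ be the graph that specifies every entry of $W$ to within $\pm\delta$. Let $W^\uparrow$ be the one-sided graph with $r_i=W_{0i}$ and $s_{ij}=W_{ij}$ for all $i,j\in V$.

**Theorem 6.3.** *If $W$ is $\gamma$-acute, then for all sample sizes,*
$$\frac{\gamma^2}{69}\,\Psi(W^\uparrow)\le\lim_{\delta\downarrow0}\Psi(W_\delta)\le\Psi(W^\uparrow).$$

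For these matrices, the semidefinite program gives the minimax rate even when all distances are known to arbitrarily fine precision. Forgetting every upper bound on the source edges costs only a factor depending on $\gamma$.

## 7 Results & Discussion

**Comparison with Earlier Bounds.** Point masses at $0,re_1,\dots,re_K$ realize the distances in (3). Every source, and every mixture of sources, is then at distance $r$ from the target in both $W_1$ and $W_2$. The transport terms of Ma et al. (2024), Redko et al. (2017) and Turrisi et al. (2022) are therefore at least of order $r$. Bound (3) is smaller by a factor of order $\sqrt K$ when $r\le L/(\beta\sqrt K)$ and $n\ge k/(Lr)^2$.

**Selection versus Weighting.** Take $\tau=\sqrt2\,r$ in Theorem 6.2. A clique of sources has $\vartheta'=1$ and gives no cancellation. Selecting a largest set of mutually distant sources gives first-order bias $Lr/\sqrt{\alpha(G)}$, where $\alpha$ is the independence number. By Motzkin and Straus (1965), Theorem 5.2 can certify no more than this. For a uniformly random graph, however, $\alpha=O(\log K)$ while $\vartheta'\asymp\sqrt K$ with high probability (Coja-Oghlan, 2005). The optimal weights then achieve first-order bias of order $LrK^{-1/4}$.

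**Notes on Empirical Distances.** Conditionally on the features, Lemma 4.1 and Theorem 5.2 apply to the empirical distributions and their distances. Passing from $n_0$ unlabeled target samples to $D_0$ adds at most $\sqrt{k/n_0}$, by the same maximal inequality. The upper bounds therefore need no estimate of a population Wasserstein distance.

**Notes on $W_1$.** Theorem 5.2 fails with $W_1$ in place of $W_2$. Let $f\in\mathcal F$ be the odd function on the line whose derivative is a triangular wave with extremes $\pm L$, slopes $\pm\beta$ and $f'(0)=L$. Let $D_0$ be uniform on $K$ maxima of $f'$. Let $D_i$ move the $i$-th atom right by $Kr\le L/\beta$. Then $W_1(D_0,D_i)=r$ and $W_1(D_i,D_j)=2r$, the largest possible value. Yet every source has the same bias, which is at least $Lr/2$.

## 8 Conclusion

For smooth risks, long source edges in a disparity graph certify that biases cancel. For risks that are only Lipschitz, exact source–source distances do not affect the minimax rate. Our results have three limits. (i) The lower bounds concern covariate shift, whereas Ma et al. measure distances between joint distributions. Our upper bounds carry over to that setting if the loss is Lipschitz and smooth in the labeled pair. (ii) Some hard instances have very large dimension, and better rates may hold in a fixed dimension. (iii) For exact matrices that are not acute, Theorem 5.3 applies and the semidefinite program remains an upper bound, but we do not know how to evaluate $\Psi$ efficiently.

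## A Proofs for Theoretical Analysis

We begin with exact interpolation conditions for $\mathcal F$. The index set may be infinite.

**Lemma A.1.** *Let $\beta<\infty$.*

*(a) If a function $F$ on a Hilbert space has the bounds defining $\mathcal F$, then for any points $v_i$, (5) has a solution with $a_i=F(v_i)$ and $g_i=\nabla F(v_i)$.*

*(b) If data in $\mathbb R^d$ satisfy (5), then some $f\in\mathcal F$ has $f(v_i)=a_i$ and $\nabla f(v_i)=g_i$ for all $i$.*

*Proof.* Put $P_i^\pm(x)=a_i+\langle g_i,x-v_i\rangle\pm\frac\beta2\|x-v_i\|^2$. For any vector $g$, completing squares gives
$$\sup_{x,x'}\big[P_j^-(x')-P_i^+(x)-\langle g,x'-x\rangle\big]=a_j-a_i-\langle g,v_j-v_i\rangle+\frac{\|g-g_i\|^2+\|g-g_j\|^2}{2\beta}.$$
The bracket is concave in $(x,x')$ and affine in $g$. Apply the minimax theorem over the weakly compact ball $\|g\|\le L$. It shows that the last inequality of (5) has a solution $g_{ij}$ in this ball if and only if
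$$P_j^-(x')\le P_i^+(x)+L\|x'-x\|\quad\text{for all }x,x'. \tag{7}$$
In case (a), (7) follows from $P_j^-\le F\le P_i^+$ and the Lipschitz bound. The remaining condition is (1).

For (b), define
$$u(x')=\min\Big\{\tfrac12,\ \inf_{i,x}\big[P_i^+(x)+L\|x'-x\|\big]\Big\}.$$
By (5), $P_i^+\ge-\frac12$ and $P_i^-\le\frac12$. Together with (7), this shows that $u$ is $L$-Lipschitz, $|u|\le\frac12$, and $P_j^-\le u\le P_j^+$ for all $j$. Set
$$Tu(x)=\inf_y\big[u(y)+\tfrac\beta2\|x-y\|^2\big],\qquad Su(x)=\sup_y\big[u(y)-\tfrac\beta2\|x-y\|^2\big],$$
and $f=STTSu$. Both operators preserve the range bound and the Lipschitz bound.

We always have $u\le TSu$. If $u\le c+\frac\beta2\|\cdot-y\|^2$, then $Su(y)\le c$, so $TSu\le c+\frac\beta2\|\cdot-y\|^2$. Hence $P_j^-\le TSu\le P_j^+$. The symmetric argument for $ST$ gives $P_j^-\le f\le P_j^+$. Thus $f$ has the required values and gradients.

It remains to check smoothness. The function $f+\frac\beta2\|\cdot\|^2$ is a supremum of affine functions, hence convex. The operator $TT$ is infimal convolution with $\frac\beta4\|\cdot\|^2$, so $q=TTSu-\frac\beta4\|\cdot\|^2$ is concave. Therefore
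$$f(x)-\tfrac\beta2\|x\|^2=\sup_y\big[q(y)-\beta\|x-y/2\|^2\big]$$
is concave, since the bracket is jointly concave. These two properties say that $f$ has a $\beta$-Lipschitz gradient. ∎

**Products.** Take $N$ tuples $(D_i^l)_{i\in V}$ and functions $f_l\in\mathcal F$, for $l=1,\dots,N$. Let $\tilde D_i$ be the law of $Z=(z_1,\dots,z_N)/\sqrt N$ with independent $z_l\sim D_i^l$. Put $\tilde f(Z)=\frac1N\sum_lf_l(z_l)$.

Since $W_2^2$ is additive over products, the squared distances of $(\tilde D_i)$ are the averages of those of the factors. The profile of $\tilde f$ is the average profile, and its variance under each $\tilde D_i$ is at most $1/(4N)$. Finally $\tilde f\in\mathcal F$: it is $L$-Lipschitz by Cauchy–Schwarz, and for finite $\beta$ its gradient has blocks $\nabla f_l(z_l)/\sqrt N$.

Define $\omega(t)=\max_{0\le\lambda\le L}(\lambda t-\lambda^2/\beta)$. If $\beta=\infty$, then $\omega(t)=Lt$. Otherwise $\omega(t)\ge\frac14\min\{\beta t^2,Lt\}$.

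**Lemma A.2.** *(a) The set $\mathcal A(\mathcal G)$ is convex. For each $a$ in it and each $\delta>0$, there are a realization and $f\in\mathcal F$ with $\int(f-a_i)^2dD_i\le\delta$ for all $i\in V$.*

*(b) Suppose a realization has distances $W_{ij}$. If $|a_i|\le\frac12$ and $|a_i-a_j|\le\omega(W_{ij})$ for all $i,j\in V$, then $a\in\mathcal A(\mathcal G)$.*

*Proof.* A product of realizations is a realization, because each $I_{ij}$ is an interval. This proves (a).

For (b), take the product of $N$ copies of the realization. Let $\pi(Z)$ be the empirical measure of $z_1,\dots,z_N$, so that $W_2(\pi(Z),\pi(Z'))\le\|Z-Z'\|$. The sets $A_i=\{Z:W_2(\pi(Z),D_i)\le\eta\}$ satisfy $\operatorname{dist}(A_i,A_j)\ge W_{ij}-2\eta$. By the law of large numbers in $W_2$, $\tilde D_i(A_i)\to1$ as $N\to\infty$.

Fix $0<\theta<1$. For $\eta$ small enough, independently of $N$, we have $\theta|a_i-a_j|\le\omega(\|Z-Z'\|)$ for all $Z\in A_i$ and $Z'\in A_j$. Prescribe the value $\theta a_i$ and the gradient $0$ on $A_i$. By the definition of $\omega$, (5) holds with the vector for each pair chosen parallel to $Z'-Z$. Lemma A.1 gives $f\in\mathcal F$ with these values. For $\beta=\infty$, use a Lipschitz extension clipped to $[-\frac12,\frac12]$ instead. Let $N\to\infty$ and then $\theta\to1$. ∎

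**Proof of Theorem 5.3.** The upper bound is Lemma 4.1. Since $\mathcal A(\mathcal G)$ is compact and convex, we may exchange the minimum and maximum defining $\Psi$. The infimum over $w$ of $\sqrt{k\sum_iw_i^2/n_i}-\sum_iw_ia_i$ is $0$ if $\sum_in_ia_i^2\le k$, and $-\infty$ otherwise. This gives (4).

Let $a$ attain (4), and take $(D_i)$ and $f$ from Lemma A.2(a). Append to every domain an independent coordinate $\xi$, uniform on $\{M,2M,\dots,kM\}$. The distances do not change. For $\sigma\in\{\pm1\}^k$, fix a smooth, compactly supported $\chi_\sigma:\mathbb R\to[-1,1]$ with $\chi_\sigma(c)=\sigma_c$ for $c=1,\dots,k$. Let $\mathcal H$ consist of the functions $h_\sigma(x,\xi)=\chi_\sigma(\xi/M)$, and let $\ell(h,y)=(1-hy)/2$. Problem $\sigma$ has
$$\mathbb E[y\mid x,\xi]=\tfrac12f(x)h_\sigma(x,\xi).$$
Then $m_h-\frac12=-fhh_\sigma/4$, which belongs to $\mathcal F$ for large $M$. The feature distributions do not depend on $\sigma$.

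For $|m|\le\frac14$, the Kullback–Leibler divergence between labels with means $m$ and $-m$ is $m\log\frac{1+m}{1-m}\le\frac{32}{15}m^2$. Flipping one coordinate of $\sigma$ therefore changes the law of the data by a divergence of at most
$$\frac8{15k}\sum_in_i\int f^2dD_i\le\frac8{15}+o(1)\qquad(\delta\to0).$$
By Pinsker's inequality, the total variation distance is at most $0.52$ for small $\delta$.

Let $\hat h_c=\int\hat h(x,cM)\,dD_0(x)\in[-1,1]$. In problem $\sigma$,
$$\epsilon_0(\hat h)-\epsilon_0(h_\sigma)\ge\frac{a_0}{4k}\sum_{c=1}^k(1-\sigma_c\hat h_c)-\frac{\sqrt\delta}2 .$$
For uniformly random $\sigma$, the total variation bound gives $\mathbb E[\sigma_c\hat h_c]\le0.52$. Letting $\delta\to0$ yields $\mathcal R\ge0.12\,a_0\ge\Psi/9$. ∎

**Proof of Theorem 5.4.** Every profile satisfies $|a_i|\ge(a_0-LW_{0i})_+$, so (4) gives the upper bound. Conversely, for $0\le t\le\frac12$, put $a_i=(t-LW_{0i})_+$. The triangle inequality gives $|a_i-a_j|\le LW_{ij}$. Thus $a\in\mathcal A(\mathcal G)$ by Lemma A.2(b), and (4) gives the lower bound. ∎

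## B Proofs for Graph Evaluation

**Proof of Theorem 6.1.** By Lemmas 5.1 and A.1(a), every profile satisfies (5) and (6). The feasible pairs of $a$ and Gram matrix form a compact set, so limits of profiles do too. Conversely, place a feasible system in a Euclidean space. The point masses $D_i=\delta_{v_i}$ realize $\mathcal G$, and Lemma A.1(b) supplies $f$. ∎

These point masses may violate upper bounds on the source edges. The next lemma shortens source edges while almost preserving the upper bounds on target edges.

Fix $v_0=0,v_1,\dots,v_K\in\mathbb R^m$, and numbers $u_{ij}=u_{ji}>0$ for distinct sources. A *chain* is a walk in the complete graph on $V$ whose interior vertices are sources. Each step from $i$ to $j$ is declared to be of one of two kinds:

- a *$v$-step*, which costs $\|v_i-v_j\|^2$;
- a *$u$-step*, allowed only between sources, which costs $u_{ij}^2$.

Two $v$-steps may not be consecutive. Let $c_{ij}$ be the infimum of the costs of chains from $i$ to $j$.

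**Lemma B.1.** *For every $\eta>0$, there are finitely supported probability measures $\mu_0,\dots,\mu_K$ on a Euclidean space such that $W_2^2(\mu_i,\mu_j)\ge c_{ij}$ for all distinct $i,j\in V$, and, for distinct sources,*
$$W_2^2(\mu_0,\mu_i)\le\|v_i\|^2+\eta,\qquad W_2^2(\mu_i,\mu_j)\le u_{ij}^2+\eta .$$

*Proof.* Put $\zeta=\eta/2$. Approximate each $v_i$ by $\tilde v_i/Q$, with $\tilde v_i\in\mathbb Z^m$ and $\tilde v_0=0$. Define $\Theta:\mathbb Z_q^m\to\mathbb C^m$ by
$$\Theta(s)=\frac q{2\pi Q}\big(e^{2\pi\sqrt{-1}\,s_l/q}\big)_{l\le m}.$$
The distance $\|\Theta(s)-\Theta(s')\|$ depends only on $s-s'$. Choosing first $Q$ and then $q$ large, we ensure
$$\Big|\,\|\Theta(\tilde v_j-\tilde v_i)-\Theta(0)\|^2-\|v_j-v_i\|^2\Big|\le\zeta\qquad(i,j\in V). \tag{8}$$

Let $X$ be a finite connected covering graph of the complete graph on $V$, with girth at least $\max_{i\ne j}c_{ij}/\zeta$. Such covers exist because free groups are residually finite. Each vertex of $X$ has a *type* in $V$, and has exactly one neighbor of every other type. Orient each edge toward its larger type.

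For a flow $z\in\mathbb Z_q^{E(X)}$, let $\partial z$ be inflow minus outflow. For $p$ of type $0$, write $z_{p,i}$ for the flow from $p$ to its neighbor of type $i$. Put $u_e=u_{ij}$ if $e$ joins source types $i$ and $j$, and $u_e=0$ otherwise. Define
$$N(z)=\sum_{e:\,z_e\ne0}(\zeta+u_e^2)+\sum_{p\text{ of type }0}\Big\|\Theta\Big(\sum_iz_{p,i}\tilde v_i\Big)-\Theta(0)\Big\|^2 .$$
There is an injection $\Phi$ into a Euclidean space with $\|\Phi(z)-\Phi(z')\|^2=N(z-z')$. For the first sum, send each $z_e$ to a vertex of a suitably scaled regular simplex. For the second, use $\Theta$.

Fix a vertex $o$. Let $A_i$ be the set of flows with $\partial z=\mathbf 1_p-\mathbf 1_o$ for some $p$ of type $i$. This set is nonempty because $X$ is connected, and $z$ determines $p$. Let $\mu_i$ be uniform on $\Phi(A_i)$.

*Upper bounds.* Adding a unit flow from $p$ to its neighbor of type $j$ is a bijection from $A_i$ to $A_j$. For two sources, it moves each point by squared distance $u_{ij}^2+\zeta$. For $i=0$, the squared distance is at most $\|v_j\|^2+2\zeta$, by (8).

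*Lower bound.* Let $z$ be an element of $A_j$ minus an element of $A_i$. Then $\partial z=\mathbf 1_{p'}-\mathbf 1_p$, where $p$ has type $i$ and $p'$ has type $j$. It suffices to show $N(z)\ge c_{ij}$.

If the support of $z$ contains a cycle, this follows from the choice of girth. Otherwise the support is a forest, and $\partial z$ is nonzero at each of its leaves. The support is therefore a single path from $p$ to $p'$, and $z$ is the unit flow along it.

Cut this path at its vertices of source type. Read each edge between source types as a $u$-step, and each piece containing a vertex of type $0$ as a $v$-step. No two $v$-steps are consecutive, since a vertex of source type has only one neighbor of type $0$. We thus obtain a chain from $i$ to $j$. Each $u$-step contributes at least its cost to $N(z)$. A $v$-step from type $l$ to type $l'$ contributes at least $\zeta+\|\Theta(\tilde v_{l'}-\tilde v_l)-\Theta(0)\|^2$, which is at least its cost by (8). Hence $N(z)\ge c_{ij}$. ∎

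The last two proofs use the ramp $\psi(t)=\int_0^t(L-\beta|s|)_+\,ds$. It belongs to $\mathcal F$ because $L^2\le\beta$, and it satisfies $|\psi(t)-Lt|\le\beta t^2/2$.

**Proof of Theorem 6.2.** Write $\vartheta'=\vartheta'(G)$.

*Upper bound.* Call vectors $(v_i)$ feasible if $\|v_i\|\le r$ for all sources and $\|v_i-v_j\|\ge\tau$ on non-edges. Given feasible vectors, let $p$ be the point of least norm in their convex hull. Then $\|v_i-p\|^2\le\rho^2:=r^2-\|p\|^2$. Add new, mutually orthogonal components to the vectors $v_i-p$ so that all have norm $\rho$. Their inner products on non-edges are then at most $\rho^2-\tau^2/2$.

If $\rho^2<\tau^2/2$, rescaling gives $\vartheta'-1\le\rho^2/(\tau^2/2-\rho^2)$. Equivalently, $\rho^2\ge\frac{\tau^2}2(1-1/\vartheta')$, which also holds when $\rho^2\ge\tau^2/2$. Thus $\|p\|\le b$.

The feasible Gram matrices form a compact convex set. The quantity $\|\sum_iw_iv_i\|^2$ is linear in the Gram matrix and convex in $w$. By the minimax theorem, a single probability vector $w$ satisfies $\|\sum_iw_iv_i\|\le b$ for all feasible $(v_i)$. Lemma 5.1 and (2) give $B(w)\le Lb+\beta r^2/2$.

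For orthonormal $e_0,\dots,e_K$, the vectors $\sqrt{r^2-\tau^2/2}\,e_0+(\tau/\sqrt2)e_i$ are feasible. Testing $w$ on them gives $\|w\|^2\le1/\vartheta'$. The sampling term is therefore at most $Lr/\sqrt{\vartheta'}$, which is at most $Lb$ because $\tau^2\le2r^2$.

*Second-order lower bound.* A regular simplex with $K$ vertices and side $\tau$ has circumradius less than $\tau/\sqrt2\le r$. Perturb its side lengths slightly, making edges of $G$ shorter than $\tau$ and non-edges longer. Put point-mass sources at the vertices and the target at the circumcenter. We call this the *strict realization*, since it satisfies every upper and every positive lower distance bound strictly.

Moving the target orthogonally gives a realization with all $W_{0i}=r$. Here $\omega(r)=\beta r^2/4\le\frac14$. By Lemma A.2(b), $(\beta r^2/4,0,\dots,0)\in\mathcal A(\mathcal G)$, so $\Psi\ge\beta r^2/4$.

*First-order lower bound.* Multiply the vectors defining $\vartheta'$ by $\tau/\sqrt{2\vartheta'}$. This gives vectors with $\|v_i\|^2=r^2-b^2$ and $\|v_i-v_j\|\ge\tau$ on non-edges. Apply Lemma B.1 with all $u_{ij}=\tau$. Every chain is a single $v$-step or contains a $u$-step, so $c_{ij}\ge\tau^2$ on non-edges.

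Append a coordinate equal to $b$ for the target and $0$ for the sources. The resulting tuple has $W_{0i}^2\le r^2+\eta$. It has $W_{ij}^2\le\tau^2+\eta$ for all source pairs, and $W_{ij}\ge\tau$ on non-edges. The ramp in the new coordinate has profile $(\psi(b),0,\dots,0)$.

Form a product in which a rational fraction $\theta>0$ of the factors are the strict realization with $f=0$, and the rest are this tuple. For $\eta$ small relative to $\theta$, the product realizes $\mathcal G$. Letting $\theta\to0$ gives $\Psi\ge\psi(b)\ge Lb/2$, since $b\le L/\beta$. Finally, $\max\{Lb/2,\beta r^2/4\}\ge(Lb+\beta r^2)/6$. ∎

**Proof of Theorem 6.3.** The limit exists by monotonicity. The value $\Psi(W_\delta)$ is at most that of the program for $W^\uparrow$ with the distance constraints relaxed by $\delta$. Compactness gives the upper bound.

For the lower bound, fix $\delta>0$ and $a\in\mathcal A(W^\uparrow)$. By (4), it suffices to prove $(\gamma^2/69)\,a\in\mathcal A(W_\delta)$. We split $a$ into a constant, a first-order part and a remainder.

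*Separation.* For two sources $i,j$, add the acuteness inequalities at $i$ and at $j$ in any triangle containing them. This gives $W_{ij}^2\ge\gamma\Delta^2$, and hence $\gamma\le1$. Combining acuteness with $W_{il}\ge|W_{ij}-W_{jl}|$ gives $2W_{ij}W_{jl}\ge\gamma\Delta^2$. So every off-diagonal entry is at least $\gamma\Delta/2$.

*First-order part.* Take vectors for $a$ from Theorem 6.1, so that $\|v_i\|=W_{0i}$. Write $g_0=\lambda Le$ with $\|e\|=1$ and $0\le\lambda\le1$. Put
$$\kappa=\sqrt\gamma/4,\qquad t_i=\kappa\langle e,v_i\rangle,\qquad u_{ij}^2=W_{ij}^2-(t_i-t_j)^2\quad(i,j\in V).$$
Obtain $v_i'$ from $v_i$ by multiplying its component along $e$ by $\sqrt{1-\kappa^2}$. Then $\|v_i'-v_j'\|^2\ge u_{ij}^2$, with equality when $i=0$.

Since $(t_i-t_j)^2\le\gamma\Delta^2/4$, we have $u_{ij}^2>0$ for distinct sources. For the same reason, $u_{il}^2\le u_{ij}^2+u_{jl}^2$ whenever $j\ne0$. By induction on its length, every chain from $i$ to $j$ for the data $(v',u)$ costs at least $u_{ij}^2$.

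Lemma B.1 now gives measures with $u_{ij}^2\le W_2^2(\mu_i,\mu_j)\le u_{ij}^2+\eta$ for all pairs. Append the coordinate $t_i$ to $\mu_i$. For small $\eta$, the result realizes $W_\delta$. The ramp in the new coordinate shows that $a'=(\psi(t_i))_{i\in V}$ belongs to $\mathcal A(W_\delta)$.

*Remainder.* Put $\rho_i=a_i-a_0-(\lambda/\kappa)a_i'$. By Lemma A.1(b), the $a_i$ are the values at $v_i$ of a function in $\mathcal F$ with gradient $g_0$ at $0$. Also $(\lambda/\kappa)Lt_i=\langle g_0,v_i\rangle$. Smoothness, the Lipschitz bound and the range bound give, respectively,
$$|\rho_i|\le\beta\Delta^2,\qquad|\rho_i|\le2L\Delta,\qquad|\rho_i|\le1/\kappa .$$
By separation, $\omega(W_{ij})\ge\frac{\gamma^2}{16}\min\{\beta\Delta^2,L\Delta\}$ for $i\ne j$. Lemma A.2(b), applied to a tuple with distance matrix $W$, gives $a''=(\gamma^2/64)\rho\in\mathcal A(W_\delta)$.

The constant vector $a_0\mathbf 1$ also belongs to $\mathcal A(W_\delta)$, and
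$$a=a_0\mathbf 1+\frac\lambda\kappa\,a'+\frac{64}{\gamma^2}\,a'' .$$
The coefficients $1$, $\lambda/\kappa$ and $64/\gamma^2$ sum to at most $69/\gamma^2$. Since $\mathcal A(W_\delta)$ is convex and contains $0$, it contains $(\gamma^2/69)\,a$. ∎
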